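\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hl}{\hat{\ell}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Deep PQR Revisited: Proving Reward Recovery using One Error Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the guarantees of \citet{geng} for PQR, a method for inverse reinforcement learning with an anchor action. The proof follows one quantity, the error in the value function implied by the current estimate. This error satisfies a linear recursion and determines the errors in both the $Q$-function and the reward. With known transitions, exact recovery is immediate. With unknown transitions, we unroll the recursion and bound its residuals by an elementary inequality for linear functions. The reward bound is obtained with its original coefficients. The published $Q$-function bound omits a term, which we restore and show cannot be dropped.
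\end{abstract}

\section{Introduction}

Inverse reinforcement learning (IRL) infers the reward of an agent from its decisions. Many rewards explain the same decisions \citep{ng}, so some normalization is needed. \citet{geng} assume that the reward of one \emph{\textbf{anchor action}} is known, and estimate in turn the Policy, the $Q$-function and the Reward (PQR). Their Theorem~1 says that PQR is exact when the policy and the transitions are known. Their Theorem~2 bounds its error when the policy is approximate and expectations are learned by neural networks.

Their proof uses eleven auxiliary lemmas. It introduces an intermediate fixed point and an intermediate reward, and compares each with both the estimate and the truth. It also imports an error-propagation lemma for fitted $Q$-iteration and the generalization theorem of \citet{arora}. We need none of these. Our contributions are as follows:
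\begin{itemize}
\item We derive both theorems from one recursion (Lemma~\ref{lem:id}). With the first step of Section~\ref{sec:proof2}, it takes the place of Lemmas 4--7, 10 and 12--14 of \citet{geng}. If their regression estimates are granted, this is the whole proof.
\item We prove the regression estimates directly, quoting only the behavior of gradient descent on a fixed training set and textbook inequalities. The idea is to put the density ratio inside the feature map. No squared-error bound is then needed, and the same transitions may be used in every iteration.
\end{itemize}
The second point also closes a gap. The theorem of \citet{arora} concerns $1$-Lipschitz losses with values in $[0,1]$, whereas the original proof applies it to a root-mean-square error and to an untruncated absolute error.

\section{Energy-Based Modeling}
\label{sec:model}

Consider a Markov decision process with states $\mathcal S$, actions $\mathcal A$, reward $r$ and discount $\gamma\in(0,1)$. Write $Pf(s,a)=\EE[f(s')\mid s,a]$, where $s'$ is the next state. The agent maximizes the discounted sum of its reward and $\alpha>0$ times the entropy of its policy. Let $V$ be the optimal value, and $Q(s,a)$ the optimal value after taking $a$ in $s$.

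The optimal policy is $\pi^*(s,a)\propto\exp(Q(s,a)/\alpha)$ \citep[Theorems 1 and 2]{haarnoja}. With $\ell:=\alpha\log\pi^*$, the model reads
\begin{equation}\label{eq:model}
Q=r+\gamma PV,\qquad Q=V+\ell .
\end{equation}
The first equation is the definition of $Q$. For the second, $Q-\ell$ does not depend on the action. It therefore equals its average under $\pi^*$, which is the expected $Q$-value plus the entropy bonus, namely $V$.

\section{Related Analyses}

We review the closest arguments in machine learning and in economics.

\subsection{Inverse Reinforcement Learning}
The closest finite-sample analysis is that of \citet{vdl}, for a generalization of PQR. It allows more normalizations and a weaker measure of policy error. Like \citet{geng}, it splits the error at the exact fixed point for the estimated policy. It also assumes bounded density ratios and takes the regression guarantees as hypotheses. Our proof needs no such split, uses only square-integrable ratios, and includes the regression step.

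The individual tools are known. Reward errors of the form $e-\gamma Pe$ are the shaping terms of \citet{ng}; see also Lemma~2 of \citet{geng} and \citet{cao}. Unrolling an inexact iteration is standard \citep{munos,farahmand}. Weighting Bellman residuals by density ratios appears in \citet{xie}, and learning bounds through second moments of weights in \citet{cortes}. We linearize networks as in \citet{du} and \citet{arora}, and our last step uses the localization idea of \citet{bartlett}.

\subsection{Dynamic Discrete Choice}
The second equation of \eqref{eq:model} is the inversion of \citet{hotz}, and identification from a reference action is due to \citet{magnac}. \citet[Theorem 3.4]{kang} gives a short proof through a fixed-point equation for $V$. Our proof of Theorem~\ref{thm:one} is this classical argument written for the error, and we claim no new idea there. The benefit of this form is that it proves Theorem~\ref{thm:two} as well.

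\section{Policy-$Q$-Reward Estimation}

We recall the estimators of \citet{geng}.

\subsection{Anchor-Action Assumption}
\begin{assumption}\label{asm:anchor}
For a known action $a^A$ and a known function $g$, we have $r(s,a^A)=g(s)$ for all $s$.
\end{assumption}
We write $F^A(s):=F(s,a^A)$ and $P_Af:=(Pf)^A$.

\subsection{$Q$-function and Reward Estimation}
Let $\hat\pi$ be a policy estimate and $\hl:=\alpha\log\hat\pi$. For a candidate $f$ for $Q^A$, define
\[
Q_f:=\hl-\hl^A+f,\qquad
r_f:=Q_f-\gamma P(f-\hl^A),\qquad
\cT f:=g+\gamma P_A(f-\hl^A).
\]
With known transitions, PQR finds a bounded fixed point $\hat Q^A$ of $\cT$, and returns $\hat Q=Q_{\hat Q^A}$ and $\hat r=r_{\hat Q^A}$.

\subsection{Full Algorithm}
\label{sec:alg}
With unknown transitions, PQR starts from a fixed bounded function $h_0$ and runs $N+1$ regressions, $N\ge1$, on observed transitions $z=(s,a,s')$.
\begin{enumerate}
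\item For $k=1,\dots,N$, fit $h_k(s)$ to the labels $g(s)+\gamma(h_{k-1}-\hl^A)(s')$, using transitions with $a=a^A$.
\item Fit $h_{N+1}(s,a)$ to the labels $(h_N-\hl^A)(s')$.
\item Return $\hat Q=Q_{h_N}$ and $\hat r=\hat Q-\gamma h_{N+1}$.
\end{enumerate}

\section{Theoretical Analysis}

We state the two results here. The Supplements contain the technical assumptions and all proofs.

\subsection{Error with Known Transitions}
As in \citet{geng}, the true $Q^A$ is taken to be bounded.

\begin{theorem}\label{thm:one}
Let Assumption~\ref{asm:anchor} hold, with known transitions and $\hat\pi=\pi^*$. Then $\cT$ has exactly one bounded fixed point, and
\[
\hat Q^A=Q^A,\qquad \hat Q=Q,\qquad \hat r=r .
\]
\end{theorem}

\subsection{Error with Unknown Transitions}

\begin{assumption}\label{asm:policy}
The estimate $\hat\pi$ is fixed, and $\sup_{s,a}|\log\hat\pi-\log\pi^*|\le\epsilon_\pi$.
\end{assumption}

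\begin{assumption}\label{asm:data}
Each regression uses $n$ IID transitions. For $k\le N$, they have $s\sim\nu$ and $a=a^A$. For $k=N+1$, they have $(s,a)\sim\cD$, and both $s$ and $s'$ have law $\mu$. Different regressions may share their transitions.
\end{assumption}

For regression $k$, let $y_k\in\mathbb R^n$ be the labels and $x_1,\dots,x_n$ the inputs. Define
\[
(H_k^\infty)_{ij}:=\frac{x_i^\top x_j\,(\pi-\arccos x_i^\top x_j)}{2\pi},\qquad
G_k:=\sqrt{\frac{2\,y_k^\top(H_k^\infty)^{-1}y_k}{n}},\qquad
G_*:=\max_{k\le N}G_k .
\]

\begin{theorem}\label{thm:two}
Fix $\delta\in(0,1)$. Let Assumptions~\ref{asm:anchor}--\ref{asm:data} and those of Section~\ref{sec:extra} hold. There are constants $C$ and $n_0$, independent of $n$, $N$ and the network width, such that for $n\ge n_0$, with probability at least $1-\delta$,
\begin{align}
\EE_{\cD}|\hat Q-Q|&\le \frac{C}{1-\gamma}G_*+C\gamma^N+\frac{C}{\sqrt n}+\frac{\gamma\alpha\epsilon_\pi}{1-\gamma}+2\alpha\epsilon_\pi,\label{eq:Q}\\
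\EE_{\cD}|\hat r-r|&\le \frac{(1+\gamma)C}{1-\gamma}G_*+G_{N+1}+(1+\gamma)C\gamma^N+\frac{C}{\sqrt n}+\frac{2\alpha\epsilon_\pi}{1-\gamma}.\label{eq:r}
\end{align}
The constants are also independent of the eigenvalue bound $\lambda$ in Assumption~\ref{asm:net}. If $C$ may depend on $\lambda$, as it does in \citet{geng}, one can take $n_0=1$.
\end{theorem}

The original statement likewise chooses $C$ after $\delta$. Its remainder is $O(\sqrt{\log(n(N+2)C/\delta)/n})$, which dominates $C/\sqrt n$ for large $n$. Thus \eqref{eq:r} gives the original reward bound.

Inequality \eqref{eq:Q} gives the original $Q$-function bound plus $2\alpha\epsilon_\pi$. This term is present in Lemma~12 of \citet{geng} and is lost when their estimates are combined. Section~\ref{sec:counter} shows that the bound is false without it.

As in the original, the bounds depend on the data through $G_k$, which need not be small when the labels are noisy.

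\section{Conclusions}
Both guarantees for PQR follow from the linear recursion for the implied value error. The recursion has no forcing term when the policy and transitions are known. Otherwise it is forced by the policy error and the regression residuals, and only weighted first moments of those residuals need to be controlled.

\appendix
\section*{Supplements}
Section~\ref{sec:s1} proves Theorem~\ref{thm:one}, and Section~\ref{sec:s2} proves Theorem~\ref{thm:two}. Section~\ref{sec:counter} justifies the extra term in \eqref{eq:Q}.

\section{Theoretical Results for Theorem~\ref{thm:one}}
\label{sec:s1}

\subsection{Auxiliary Lemma for Theorem~\ref{thm:one}}
Define the policy error $d:=\hl-\ell$ and the \emph{\textbf{implied value error}} $e_f:=f-\hl^A-V$.

\begin{lemma}\label{lem:id}
Under Assumption~\ref{asm:anchor}, for every bounded $f$,
\[
Q_f-Q=d+e_f,\qquad r_f-r=d+e_f-\gamma Pe_f,\qquad e_{\cT f}=\gamma P_Ae_f-d^A .
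\]
\end{lemma}
\begin{proof}
Substitute $f-\hl^A=V+e_f$ into the three definitions and use \eqref{eq:model}:
\begin{align*}
Q_f&=\hl+V+e_f=Q+d+e_f,\\
r_f&=Q_f-\gamma PV-\gamma Pe_f=r+d+e_f-\gamma Pe_f,\\
\cT f&=Q^A+\gamma P_Ae_f=\hl^A+V+\gamma P_Ae_f-d^A.\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:one}}
Here $d=0$ and $e_f=f-Q^A$. By Lemma~\ref{lem:id}, $f=\cT f$ if and only if $e_f=\gamma P_Ae_f$. Since $\norm{P_Ae}_\infty\le\norm{e}_\infty$, the only bounded solution is $e_f=0$. The first two identities then give $Q_f=Q$ and $r_f=r$. \qed

\section{Theoretical Results for Theorem~\ref{thm:two}}
\label{sec:s2}

\subsection{Extra Definitions and Assumptions for Theorem~\ref{thm:two}}
\label{sec:extra}

\begin{assumption}\label{asm:cover}
The reward is bounded. The law $\mu P_A^j$ of the state after $j$ anchor actions has a density $w_j$ with respect to $\nu$, and $\sum_{j\ge0}\gamma^j\norm{w_j}_{L^2(\nu)}\le\psi/(1-\gamma)$.
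\end{assumption}

\citet{geng} take $\nu=\mu$ and assume $(1-\gamma)\sum_{j\ge1}\gamma^{j-1}\norm{w_j}_{L^2(\nu)}\le\psi$. This implies our condition, since then $w_0=1$ and $\psi\ge1$.

Let $|\mathcal A|$ be the cardinality or volume of $\mathcal A$, which must be finite for $V$ to be finite. The uniform policy maximizes entropy, so $|V|\le(\norm r_\infty+\alpha\,\lvert\log|\mathcal A|\rvert)/(1-\gamma)$. By \eqref{eq:model} and Assumption~\ref{asm:policy}, $\hl$ is bounded too. Let $M$ be a common bound on $|g|$, $|V|$, $|\hl^A|$ and $|h_0|$.

\begin{assumption}\label{asm:net}
Put $\delta_0=\delta/(N+2)$. Each regression follows the setting of \citet{arora}.
\begin{itemize}
\item Inputs are encoded as unit vectors, and training labels lie in $[-1,1]$. With probability at least $1-\delta_0/3$, $\lambda_{\min}(H_k^\infty)\ge\lambda>0$.
\item The network is $f_W(x)=m^{-1/2}\sum_{l=1}^m b_l\max(W_l^\top x,0)$. The uniform signs $b_l$ and initial weights $W_l^0\sim N(0,c^2I)$ are drawn independently of everything else. Here $c=O(\lambda\delta_0/n)$ and $m\ge c^{-2}\mathrm{poly}(n,1/\lambda,1/\delta_0)$, for a sufficiently large fixed polynomial.
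\item $W$ is trained by gradient descent on $\frac12\sum_i(f_W(x_i)-y_i)^2$, with step size $\eta=O(\lambda/n^2)$, for $\Omega(\frac1{\eta\lambda}\log\frac n{\delta_0})$ steps.
\end{itemize}
\end{assumption}

\begin{remark}
We have written out some conventions that \citet{geng} use implicitly. Their IID labels treat $\hat\pi$ as fixed. Their Lemma~14 uses the common law of $s$ and $s'$. The normalizations and step size come with their use of \citet{arora}, and they rescale the failure probability by $N+2$ at the end of their proof. If the label range is not guaranteed in advance, our proof bounds by $\delta$ the probability that the labels are in range and the conclusion fails.
\end{remark}

We write $\EE_z$ for the average over a new transition with everything else held fixed, and $\EE_n$ for the average over the training sample.

\subsection{Auxiliary Lemmas for Theorem~\ref{thm:two}}

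We quote one result on neural networks. It concerns optimization on a fixed training set.

\begin{lemma}[\citealp{du}; \citealp{arora}, Theorem 3.1 and Lemma 5.3]\label{lem:gd}
Fix $n$ unit inputs with $\lambda_{\min}(H^\infty)\ge\lambda$, and labels $y\in[-1,1]^n$. Take the network and step size of Assumption~\ref{asm:net}. With probability at least $1-\delta_0/3$ over the initialization, the weights $W$ after any number $t$ of steps satisfy
\begin{gather*}
\sum_i(f_W(x_i)-y_i)^2\le\Big(1-\frac{\eta\lambda}2\Big)^tO\Big(\frac n{\delta_0}\Big),\qquad
\max_l\norm{W_l-W_l^0}\le\tau:=O\Big(\frac{n}{\lambda\sqrt{m\delta_0}}\Big),\\
\norm{W-W^0}_F\le\sqrt{y^\top(H^\infty)^{-1}y}+O\Big(\frac{nc}{\lambda\delta_0}\Big)+\frac{\mathrm{poly}(n,1/\lambda,1/\delta_0)}{m^{1/4}c^{1/2}} .
\end{gather*}
\end{lemma}

The training set of each regression is independent of that regression's initialization. Hence Lemma~\ref{lem:gd} applies to all $N+1$ networks on an event $\cE$ of probability at least $1-2\delta/3$. Let $\theta_k$ be the final displacement $W-W^0$ of network $k$. Let $u_k(z)$ be its prediction minus its label at the transition $z$. By the parameter choices in Assumption~\ref{asm:net}, on $\cE$,
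\begin{equation}\label{eq:train}
\EE_nu_k^2\le1/n,\qquad \norm{\theta_k}\le G_k\sqrt{n/2}+O(1).
\end{equation}

\begin{lemma}\label{lem:lin}
There are functions $\phi_k$ and $\zeta_k\ge0$, determined by the initialization of network $k$, such that for every unit vector $x$ we have $\norm{\phi_k(x)}\le1$, $\EE\,\zeta_k(x)=O(n^{-1/2})$ and, on $\cE$,
\[
|h_k(x)-\ip{\theta_k}{\phi_k(x)}|\le\zeta_k(x).
\]
\end{lemma}
\begin{proof}
Let $\phi_k(x)=m^{-1/2}\big(b_l\mathbf 1\{x^\top W_l^0\ge0\}\,x\big)_{l\le m}$. Then $f_{W^0}+\ip{\theta_k}{\phi_k}$ is the trained network with its activation pattern frozen at initialization. If neuron $l$ has changed its activation at $x$, then both $|x^\top W_l^0|$ and $|x^\top W_l|$ are at most $\tau$. So we may take
\[
\zeta_k(x)=|f_{W^0}(x)|+\tau m^{-1/2}\,\#\{l:|x^\top W_l^0|\le\tau\}.
\]
Since $x^\top W_l^0\sim N(0,c^2)$ and the signs are independent, $\EE\,\zeta_k(x)\le c+\sqrt m\,\tau^2/c=O(n^{-1/2})$.
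\end{proof}

The last lemma is standard. It uses the symmetrization, contraction and Efron--Stein inequalities \citep[Chapters 3 and 11]{blm}.

\begin{lemma}\label{lem:dev}
Let $\Phi$ be a fixed vector-valued function with $\sigma^2=\EE_z\norm\Phi^2<\infty$. Put $L(\theta)=\EE_z|\ip\theta\Phi|$ and $L_n(\theta)=\EE_n|\ip\theta\Phi|$. For a compact subset $\Theta\ni0$ of the unit ball, $Z=\max_\Theta(L-L_n)\ge0$ satisfies
\[
\EE Z\le\frac{2\sigma}{\sqrt n},\qquad \operatorname{Var}Z\le\frac1n\max_{\theta\in\Theta}\EE_z\ip\theta\Phi^2 .
\]
\end{lemma}
\begin{proof}
With independent uniform signs $\varepsilon_i$, symmetrization and contraction give
\[
\EE Z\le\frac2n\,\EE\max_\Theta\sum_i\varepsilon_i|\ip\theta{\Phi(z_i)}|\le\frac2n\,\EE\Big\lVert\sum_i\varepsilon_i\Phi(z_i)\Big\rVert\le\frac{2\sigma}{\sqrt n}.
\]
Let $\theta^*$ attain $Z$. Let $Z^{(i)}$ be the value of $Z$ after $z_i$ is replaced by an independent copy $\tilde z_i$. Then $Z-Z^{(i)}\le|\ip{\theta^*}{\Phi(\tilde z_i)}|/n$, and $\tilde z_i$ is independent of $\theta^*$. The Efron--Stein inequality $\operatorname{Var}Z\le\sum_i\EE(Z-Z^{(i)})_+^2$ gives the second claim.
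\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}}
\label{sec:proof2}
From here on, $O(\cdot)$ hides constants depending only on $\delta,\gamma,\psi,M$ and the absolute constants in Assumption~\ref{asm:net}.

\paragraph{Step 1: Unrolling the recursion.}
For $k\le N$, write $e_k=e_{h_k}$ and $\rho_k=h_k-\cT h_{k-1}=\EE_z[u_k\mid s]$. Lemma~\ref{lem:id} gives
\[
e_k=\gamma P_Ae_{k-1}-d^A+\rho_k .
\]
We have $|e_0|\le3M$ and $|d|\le\alpha\epsilon_\pi$. By Jensen's inequality, $\EE_\mu P_A^j|\rho_k|=\EE_\nu[w_j|\rho_k|]\le\EE_z[w_j(s)|u_k|]$. Unrolling therefore yields
\[
\EE_\mu|e_N|\le3M\gamma^N+\frac{\alpha\epsilon_\pi}{1-\gamma}+S,\qquad
S:=\sum_{k=1}^N\gamma^{N-k}\,\EE_z\big[w_{N-k}(s)|u_k|\big].
\]
Next, $\hat r-r_{h_N}=-\gamma\EE_z[u_{N+1}\mid s,a]$ and $\EE_{\cD}P|e_N|=\EE_\mu|e_N|$. So the first two identities of Lemma~\ref{lem:id} give
\begin{align}
\EE_{\cD}|\hat Q-Q|&\le S+3M\gamma^N+\frac{(2-\gamma)\alpha\epsilon_\pi}{1-\gamma},\label{eq:detQ}\\
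\EE_{\cD}|\hat r-r|&\le(1+\gamma)(S+3M\gamma^N)+\frac{2\alpha\epsilon_\pi}{1-\gamma}+\gamma\EE_z|u_{N+1}|.\label{eq:detr}
\end{align}
It remains to bound $S$ and the last residual.

\paragraph{Step 2: The weighted residuals.}
Set $\phi_0=h_0$, $\theta_0=1$ and $\zeta_0=0$. Fix $1\le k\le N$, write $w=w_{N-k}(s)$, and put
\[
\Phi_k(z)=\big(\phi_k(s),\,-\gamma\phi_{k-1}(s'),\,\gamma\hl^A(s')-g(s)\big),\qquad
\vartheta_k=(\theta_k,\theta_{k-1},1).
\]
By Lemma~\ref{lem:lin}, on $\cE$ we have $|u_k-\ip{\vartheta_k}{\Phi_k}|\le\xi_k:=\zeta_k(s)+\zeta_{k-1}(s')$. The map $\Phi_k$ has norm $O(1)$ and does not depend on the samples.

Condition on the initializations, and let $Z_k$ be the variable of Lemma~\ref{lem:dev} for the features $w\Phi_k$ and the whole unit ball. On $\cE$,
\[
\EE_z[w|u_k|]\le\norm{\vartheta_k}Z_k+\EE_n[w|u_k|]+(\EE_z+\EE_n)[w\xi_k]\le\norm{\vartheta_k}X_k,
\]
where
\[
X_k:=Z_k+\sqrt{\EE_nw^2/n}+(\EE_z+\EE_n)[w\xi_k].
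\]
The second inequality uses Cauchy--Schwarz, \eqref{eq:train} and $\norm{\vartheta_k}\ge1$.

By Lemmas~\ref{lem:lin} and~\ref{lem:dev}, $\EE X_k=O(\norm{w_{N-k}}_{L^2(\nu)}/\sqrt n)$. Assumption~\ref{asm:cover} and one application of Markov's inequality give $\sum_k\gamma^{N-k}X_k=O(n^{-1/2})$, except with probability $\delta/9$. Since $\norm{\vartheta_k}=O(1+\sqrt n\,G_*)$ by \eqref{eq:train}, we obtain
\begin{equation}\label{eq:S}
S=O(G_*+n^{-1/2}).
\end{equation}
The same argument for the last regression, with $w=1$, gives
\begin{equation}\label{eq:crude}
\EE_z|u_{N+1}|=O(G_{N+1}+G_*+n^{-1/2})
\end{equation}
on $\cE$, except with probability $\delta/9$. This already proves the theorem for all $n$, up to a constant factor on $G_{N+1}$.

\paragraph{Step 3: The coefficient of $G_{N+1}$.}
To make this factor $1$, we replace \eqref{eq:crude} by applying Lemma~\ref{lem:dev} to a smaller set. Define $\beta>0$ by $\frac12+\beta^2(2+M^2)=\frac1{2\gamma}$, and put
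\[
\Phi(z)=\big(\phi_{N+1}(s,a),\,-\beta\phi_N(s'),\,\beta\hl^A(s')\big),\qquad
\vartheta=(\theta_{N+1},\,\theta_N/\beta,\,1/\beta).
\]
On $\cE$ we have $|u_{N+1}-\ip\vartheta\Phi|\le\xi:=\zeta_{N+1}(s,a)+\zeta_N(s')$. By Markov's inequality, $(\EE_z+\EE_n)\xi=O(n^{-1/2})$ except with probability $\delta/9$.

The quantity $\EE_z\norm{\phi_{N+1}}^2$ is an average of $m\ge n$ independent variables in $[0,1]$ with mean $\frac12$. By Chebyshev's inequality it is at most $\frac12+\beta^2$, except with probability $O(1/n)$. Condition on such initializations, so that $\sigma^2\le\frac1{2\gamma}$.

Take $t=\gamma^{-1}\sqrt{2/n}$ and $\Theta=\{\theta:\norm\theta\le1,\ L(\theta)\le t\}$. Since $\norm\Phi=O(1)$, Lemma~\ref{lem:dev} gives $\EE Z\le\sqrt\gamma\,t$ and $\operatorname{Var}Z=O(t/n)$. Let $q=(1+\sqrt\gamma)/2<1$. By Chebyshev's inequality, $Z\le qt$ except with probability $O(n^{-1/2})$. Choose $n_0$ so that the two Chebyshev probabilities sum to at most $\delta/9$ for $n\ge n_0$.

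If $L(\vartheta)>t\norm\vartheta$, then $t\vartheta/L(\vartheta)$ lies in $\Theta$, and $Z\le qt$ gives $L_n(\vartheta)\ge(1-q)L(\vartheta)$. So in every case
\[
L(\vartheta)\le t\norm\vartheta+L_n(\vartheta)/(1-q).
\]
By \eqref{eq:train}, $L_n(\vartheta)\le n^{-1/2}+\EE_n\xi=O(n^{-1/2})$. Hence
\begin{equation}\label{eq:sharp}
\gamma\EE_z|u_{N+1}|\le\sqrt{2/n}\,\norm\vartheta+O(n^{-1/2})\le G_{N+1}+O(G_*+n^{-1/2}).
\end{equation}

The bounds \eqref{eq:S} and \eqref{eq:sharp} hold together except with probability $2\delta/3+3\cdot\delta/9=\delta$. Inserting them in \eqref{eq:detQ} and \eqref{eq:detr} proves \eqref{eq:Q} and \eqref{eq:r}.

For $n<n_0$, use \eqref{eq:crude} instead. On $\cE$ we have $G_{N+1}\le\sqrt{2/\lambda}\le\sqrt{2n_0/\lambda}/\sqrt n$, so the excess is absorbed in $C/\sqrt n$ when $C$ may depend on $\lambda$. \qed

\section{The Extra Term in the $Q$-function Bound}
\label{sec:counter}

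We show that the published bound, which lacks the term $2\alpha\epsilon_\pi$ of \eqref{eq:Q}, cannot hold with constants independent of $n$ and $N$.

Let $\mathcal S$ be the unit circle, with two actions and $s'=s$. Let $\cD$ and $\nu$ be uniform, so that $\psi=1$. Take $\alpha=1$, $\gamma=\frac14$, $h_0=0$ and the constant reward $r=\gamma\log\frac14$. Then $\pi^*=(\frac12,\frac12)$. Let $\hat\pi=(\frac14,\frac34)$, with $\frac14$ on the anchor action, so that $\epsilon_\pi=\log2$. By Lemma~\ref{lem:id}, the two values of $\hat Q-Q$ at each state differ by $\log3$. Whatever the networks learn,
\[
\EE_{\cD}|\hat Q-Q|\ge\tfrac12\log3 .
\]

Use one sample for all $k\le N$. Almost surely no two inputs are parallel, so $H^\infty$ is positive definite \citep[Theorem 3.1]{du} and a suitable $\lambda>0$ exists. The same holds for the last regression with inputs $(s,\pm1)/\sqrt2$.

For $k\le N$ the labels are $\gamma h_{k-1}(s_i)$. Train long enough that Lemma~\ref{lem:gd} bounds the Euclidean norm of each training residual by $\sqrt\lambda$. With probability at least $1-2\delta/3$, induction gives $y_1=0$ and
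\[
\norm{y_k}\le\gamma\big(\norm{y_{k-1}}+\sqrt\lambda\big)\le\sqrt\lambda/3\qquad(2\le k\le N),
\]
so $G_*\le n^{-1/2}$. Now take $\delta=\frac14$ and $N=n\to\infty$. On these events, of probability at least $\frac56$, the published upper bound tends to
\[
\frac{\gamma\alpha\epsilon_\pi}{1-\gamma}=\tfrac13\log2<\tfrac12\log3 .
\]
It therefore fails with probability greater than $\delta$ for large $n$.

\end{document}
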